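# A Reversal of Cross-Validation in Kernel Selection for Density Estimation

Claude

*Autonomous unpublished manuscript*

(Reversal in Kernel Selection)

*AMS subject classifications:* Primary 62G07, Secondary 62G20.

*Key words and phrases:* cross-validation, kernel selection, choice of nonparametric estimators, Hölder classes.

## Summary

Marron (1985) conjectured that minimized cross-validation scores remain a valid means of comparing density estimators when the kernel is selected from the data. The conjecture is examined here for even, nonnegative, compactly supported kernels in a Hölder ball of smoothness $\alpha$ in $d$ dimensions. The bandwidth is selected at the same time from a polynomial range. For bounded, twice differentiable densities, under standard conditions on the weight function, the Least Squares and Kullback-Leibler methods have the same threshold, $\alpha=4d/(d+8)$. Above it, both are asymptotically optimal and the comparison is valid. Below it, the integrated square error is asymptotic to a constant times $n^{-\alpha/(d-\alpha)}$, and the centered minimum score is asymptotic to $1-d/\alpha$ times this error. Since the factor is negative, the score selects the worse of two families. All limits are in probability.

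## 1. Introduction

Suppose that a density $f$ on $\mathbb R^d$ is to be estimated from a sample $X_1,\dots,X_n$, and that several types of estimator are available. Rudemo (1982) proposed tuning each by cross-validation and keeping the one with the smallest minimized score. Marron (1985) justified this for polynomially many delta sequence estimators. He showed that, apart from a term common to all candidates, both the Least Squares and the Kullback-Leibler scores are asymptotic to the square error. His Remark 5.3 records a warning of H.-G. Müller about kernel selection, and conjectures that the proposal works for that problem too. No class of kernels is specified there.

In this paper the kernel is nonnegative and ranges over a Hölder ball. For smooth densities, the conjecture is true if the smoothness of the ball exceeds $4d/(d+8)$. Below this value the minimized score still tracks the error to first order, but with the wrong sign. The comparison is then reversed, and the selected estimator loses a power of $n$. Lipschitz kernels fall below the threshold exactly when $d\ge3$, and the failure persists in an arbitrarily small uniform neighborhood of a standard kernel.

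Sections 2 and 3 describe the estimators and the selectors. Section 4 contains the results, and section 5 discusses them and related work. The proofs occupy sections 6 to 9.

## 2. Families of kernel estimators

Write $g_h(x)=h^{-d}g(x/h)$. For $\lambda=(K,h)$ let

$$\hat f_\lambda(x)=n^{-1}\sum_{i=1}^nK_h(x-X_i).$$

Given $\alpha>0$, write $\alpha=k+\theta$ with $k$ an integer and $0<\theta\le1$, and put

$$[g]=[g]_\alpha=\max_{|\nu|=k}\ \sup_{x\ne y}\frac{|\partial^\nu g(x)-\partial^\nu g(y)|}{|x-y|^\theta}.$$

Let $B$ be the closed unit ball and $|B|$ its volume. Let $\mathcal K=\mathcal K(\alpha,L)$ be the set of even probability densities $K\in C^k(\mathbb R^d)$ which vanish off $B$ and have $[K]\le L$. This set is convex, and compact in the supremum norm. It is always assumed that some member has $[K]<L$.

A *family of smoothness* $\alpha$ is a closed convex set $\mathcal F\subset\mathcal K(\alpha,L)$ with nonempty interior relative to $\mathcal K(\alpha,L)$. The main examples are the following.

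*Hölder balls:* $\mathcal F=\mathcal K(\alpha,L)$. For $\alpha=1$ these are the kernels with Lipschitz constant at most $L$.

*Neighborhoods of a kernel:* $\mathcal F=\{K\in\mathcal K:\|K-K_0\|_\infty\le\varepsilon\}$, for any $K_0\in\mathcal K$ and $\varepsilon>0$.

As in Marron's condition (4.6), the bandwidth ranges over

$$H_n=\{h:n^\delta\le h^{-d}\le n^{1-\delta}\}.$$

Here $\delta>0$ is so small that $(\delta,1-\delta)$ contains $d/(d+4)$ and, if $\alpha<d/2$, also $(d-2\alpha)/(d-\alpha)$.

## 3. Kernel and bandwidth selectors

Let $\hat f_{\lambda,j}$ be the estimator computed without $X_j$. For nonnegative weight functions $w$ and $u$, the two criteria compared by Marron are

$$LS(\lambda)=\int\hat f_\lambda^2w-2n^{-1}\sum_j\hat f_{\lambda,j}(X_j)w(X_j),$$

$$KL(\lambda)=\prod_j\Big[\hat f_{\lambda,j}(X_j)^{u(X_j)}\exp\Big(-\int\hat f_\lambda u\Big)\Big].$$

The first is due to Rudemo (1982) and Bowman (1984). The second is Marron's weighted form of the criterion of Habbema, Hermans and van den Broek (1974). When it is used, $w$ is defined by $u=wf$.

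It is convenient to subtract the score that $f$ itself would receive. With $P$ the distribution of $X_1$ and $P_n$ the empirical distribution, let $CV(\lambda)$ denote either

$$LS(\lambda)+2P_n(wf)-P(wf)\qquad\text{or}\qquad-2n^{-1}\log KL(\lambda)+2P_n(u\log f)-2Pu .$$

The centering has no effect on any comparison of estimators. Let $\hat\lambda=(\hat K,\hat h)$ minimize $CV$ over $\mathcal F\times H_n$.

## 4. Theorems

Accuracy is measured by

$$d_I(\lambda)=\int(\hat f_\lambda-f)^2w,\qquad d_M(\lambda)=Ed_I(\lambda),\qquad e_n=\min_{\mathcal F\times H_n}d_M .$$

It will be shown that $d_I/d_M\to1$ uniformly. Hence $d_I$ and $d_M$ are interchangeable below, and $e_n$ may be replaced by $\min d_I$. Limits of random quantities are in probability throughout.

The density $f$ is assumed bounded, and one of the following is assumed.

**(A)** The criterion is $LS$, and $w\equiv1$.

**(B)** The criterion is $LS$ or $KL$. The weight $w$ is bounded and vanishes off a compact set $S$. Near $S$, the density is positive and twice continuously differentiable. Finally, $\int[\operatorname{tr}(\Sigma\nabla^2f)]^2w>0$ for every positive definite matrix $\Sigma$.

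Call $f$ *smooth* if (B) holds, or if (A) holds and $f$ has square integrable weak second derivatives. Define

$$\alpha^*=\frac{4d}{d+8},\qquad\qquad\rho_n=n^{-\alpha/(d-\alpha)}\quad(\alpha<d/2).$$

Observe that $\alpha^*<d/2$.

**Theorem 1:** *Assume (A) or (B), and let $\mathcal F$ have smoothness $\alpha<d/2$. Then $d_I(\hat\lambda)/(e_n+\rho_n)$ and its reciprocal are bounded in probability, and $CV(\hat\lambda)=O_P(e_n+\rho_n)$. If $\rho_n=o(e_n)$, then*

$$\frac{d_I(\hat\lambda)}{e_n}\to1,\qquad\frac{CV(\hat\lambda)}{d_I(\hat\lambda)}\to1 .$$

**Theorem 2:** *Assume (A) or (B), and let $\mathcal F$ have smoothness $\alpha<d/2$. If $e_n=o(\rho_n)$, then*

$$\frac{d_I(\hat\lambda)}{\rho_n}\to\Theta,\qquad\frac{CV(\hat\lambda)}{d_I(\hat\lambda)}\to1-\frac d\alpha,$$

*where $\Theta\in(0,\infty)$ is the constant (6.6). If $\alpha$ is not an integer, then $\hat K$ converges uniformly to the member of $\mathcal F$ which minimizes $\int K^2$.*

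**Theorem 3:** *Let $f$ be smooth and let $\mathcal F$ have smoothness $\alpha^*$. If $\alpha^*$ is an integer, that is if $d=8$ or $24$, suppose also that $\mathcal F=\mathcal K(\alpha^*,L)$ with $L$ sufficiently large. Then, for some $c>0$,*

$$\Pr[d_I(\hat\lambda)\ge(1+c)e_n]\to1 .$$

The consequences for selection within a family, and for comparison between families, are as follows.

**Corollary 1:** *Under (A) or (B), if $\alpha>\alpha^*$ then $d_I(\hat\lambda)/e_n\to1$. If $f$ is smooth and $\alpha<\alpha^*$, this ratio grows like a positive power of $n$. For smooth $f$, cross-validation over $\mathcal K(\alpha,L)$ is asymptotically optimal for every $L$ if and only if $\alpha>\alpha^*$.*

**Corollary 2:** *Let $f$ be smooth. Apply the same criterion to two families, of smoothness $\alpha_1$ and $\alpha_2$. Let $d_1,d_2$ be the integrated square errors of the resulting estimators, and let $\hat\imath$ index the one with the smaller score. Then*

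$$\frac{d_{\hat\imath}}{\min(d_1,d_2)}\to1\quad\text{if }\min(\alpha_1,\alpha_2)>\alpha^*,$$

$$\frac{d_{\hat\imath}}{\max(d_1,d_2)}\to1\quad\text{if }\min(\alpha_1,\alpha_2)<\alpha^* .$$

## 5. Remarks

**5.1** Both criteria evaluate the kernel at about $N=n^2h^d$ differences $(X_j-X_i)/h$. A kernel of smoothness $\alpha$ can carry a ripple of height $N^{-\alpha/d}$ at each of them. The ripples lower the score by this order, while having no first order effect on the error. Balancing this gain against the variance $(nh^d)^{-1}$ gives $\rho_n$. The factor $1-d/\alpha$ comes from the first order condition for the balance. To obtain it one needs the limit of the normalized gain, and not only its order.

**5.2** For Lipschitz kernels, smooth $f$ and $d\ge3$, the error has order $n^{-1/(d-1)}$. Yet every single kernel of the family attains $n^{-4/(d+4)}$ with a suitable bandwidth. The threshold is $4/9$ when $d=1$, and is less than 4 in every dimension.

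The reversal is not confined to kernel competitors. Under Theorem 2 the family $\mathcal F$ is preferred to any estimator whose centered score is $o_P(\rho_n)$, including $f$ itself.

**5.3** The loss is due to the criterion and can be avoided. Let $f$ be smooth and $\varepsilon>0$. Infinitely differentiable kernels are dense in $\mathcal F$. Hence Lemma 2 and the proof of Corollary 1 show that, for large $L'$, cross-validation over $\mathcal F\cap\mathcal K(4,L')$ has error at most $(1+\varepsilon)e_n$ with probability tending to one.

**5.4** For a fixed kernel, optimality of $LS$ is due to Hall (1983) and Stone (1984); see also Nolan and Pollard (1987). Hall and Marron (1988) treated selection of the kernel order. Dalelane (2005) treated, for $d=1$, the infinite dimensional class of kernels with unimodal Fourier transform. Lerasle, Magalhães and Reynaud-Bouret (2016) obtained oracle inequalities for penalized least squares over general finite collections, with a remainder involving the squared logarithm of the cardinality.

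For cross-validation these are sufficient conditions. The present results add a sharp boundary, the exact behavior beyond it, and the $KL$ criterion. It is known in other settings that minimum contrast estimators can be suboptimal over rough Hölder classes, and that unbiased risk estimation can fail over large collections (Birgé and Massart 1993, 2007).

**5.5** Several ideas in the proofs are borrowed. The identity (8.1) is Marron's. Dalelane (2005) controlled the same $U$-statistic by a basis expansion. Lemma 1 is an analogue of the bound $N^{-\alpha/d}$ for empirical measures (Dudley 1969, Schreuder 2020). Poisson limits for close pairs go back to Silverman and Brown (1978). Section 9 uses cube decompositions like those of random matching (Barthe and Bordenave 2013) and stochastic homogenization (Dal Maso and Modica 1986), and a selection of scales in the spirit of Dorronsoro (1985).

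**5.6** Marron's limits hold almost surely, whereas those here are proved in probability. Signed kernels are not treated. At $\alpha=\alpha^*$ in dimensions 8 and 24, optimality for families other than large balls is left undecided.

## 6. Proof of Theorems 1, 2 and 3

Except in the proof of the corollaries, $\alpha<d/2$. The letters $C,c$ denote positive constants which do not depend on $n$ or $\lambda$. Put $\rho=\rho_n$ and

$$a=\alpha/d,\qquad m=nh^d,\qquad N=n^2h^d,\qquad r=N^{-a}=\rho^{1-a}m^{-a}.$$

Also put $\kappa=\int fw$, $R(K)=\int K^2$, $b_\lambda=K_h*f-f$, and

$$D_y(x)=\tfrac12[f(x+y)+f(x-y)]-f(x),\qquad\omega(h)^2=\sup_{|y|\le h}\int D_y^2w .$$

The *degenerate $U$-statistic* of a function of several variables is obtained by subtracting the $P$-mean in each variable in turn, and averaging over ordered tuples of distinct observations. Let $V_h(g)$ be that of $\frac12[w(x)+w(y)]g_h(x-y)$.

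Let $\mathcal H$ be the set of functions $g$ vanishing off $2B$ with $[g]\le1$. For $0<\zeta<1$, let $\mathcal H_\zeta$ consist of those $g\in\mathcal H$ with the following property. For all $z$ outside a set of measure $\zeta$, which may depend on $g$, the function $g$ is a polynomial of degree at most $\alpha$ on the ball of radius $N^{-1/d}/\zeta$ about $z$.

The theorems rest on three lemmas.

**Lemma 1:** *Let $h\in H_n$, $q\in\{1,2\}$ and $|v|\le1$. Let $U(g_1,\dots,g_q)$ be the degenerate $U$-statistic of $v(x,y_1,\dots,y_q)\prod_i(g_i)_h(x-y_i)$. Then, uniformly in $v$,*

$$E\sup_{g_1\in\mathcal H}|U(g_1)|\le Cr,\qquad E\sup_{g_1,g_2\in\mathcal H}|U(g_1,g_2)|\le Crm^{-a}\log n .$$

*Also $E\sup_{g\in\mathcal H_\zeta}|U(g)|\le C\zeta^cr$ for large $n$, with $C,c$ independent of $\zeta$.*

**Lemma 2:** *Under (A) or (B), uniformly on $\mathcal K\times H_n$ and for large $n$,*

$$d_M(\lambda)=\frac{\kappa R(K)+o(1)}m+\int b_\lambda^2w,\qquad c[h^4+\omega(2h)^2]\le\int b_\lambda^2w\le\omega(h)^2,\tag{6.1}$$

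$$d_I=d_M(1+o_P(1)),\qquad CV=d_M-2V_h(K)+o_P(d_M+\rho).\tag{6.2}$$

*If $f$ is smooth, then $\int b_\lambda^2w=h^4(\beta(K)+o(1))$ uniformly, with $\beta$ positive and continuous on $\mathcal K$.*

**Lemma 3:** *There is a bounded, concave, upper semicontinuous function $\Gamma$ on $\mathcal K$, with $\Gamma(K)\ge c_0(L-[K])$ for some $c_0>0$ independent of $L$, which has the following property. For each $K\in\mathcal K$ and $\varepsilon>0$ there is $\eta>0$ such that, for every sequence $h\in H_n$, with probability tending to one:*

*(i) some $K'\in\mathcal K$ has $\|K'-K\|_\infty\le\varepsilon$ and $V_h(K')\ge(\Gamma(K)-\varepsilon)r$;*

*(ii) every $g$ vanishing off $B$, with $[g]\le L+\eta$ and $\|g-K\|_\infty\le\eta$, has $V_h(g)\le(\Gamma(K)+\varepsilon)r$.*

*If $\alpha$ is not an integer, $\Gamma$ is constant.*

*Proof of Theorem 1, except for the lower bound.* Divide $\mathcal K\times H_n$ into $O(\log n)$ *blocks* on which $h'/2\le h\le h'$, where $h'=2^{-i}\max H_n$. On a block,

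$$K_h=g_{h'},\qquad g(z)=(h'/h)^dK(h'z/h),\qquad[g]\le(h'/h)^{d+\alpha}L,\tag{6.3}$$

and $g$ vanishes off $B$. By Lemma 1, the supremum of $|V_h(K)|$ on a block has expectation at most $C\rho^{1-a}m^{-a}$. Summing geometric series gives, for $\tau>0$,

$$E\sup_\lambda\frac{|V_h(K)|}{\tau+1/m}\le C\Big(\frac\rho\tau\Big)^{1-a},\qquad E\sup_{\lambda:\,1/m\le\tau}|V_h(K)|\le C\rho^{1-a}\tau^a.\tag{6.4}$$

Since $R(K)\ge1/|B|$, (6.1) gives $1/m\le Cd_M$.

If $\rho=o(e_n)$, take $\tau=e_n$. Then $CV/d_M\to1$ uniformly on $\mathcal F\times H_n$, and both limits in Theorem 1 follow. This argument is valid for any $\delta$ and any nonempty closed subset of $\mathcal K$.

In general take $\tau=A\rho$ with $A\ge1$. With probability at least $1-CA^{a-1}-o(1)$, one has $|CV-d_M|\le\frac12(d_M+A\rho)$ everywhere. Then

$$\tfrac12d_M(\hat\lambda)-\tfrac12A\rho\le CV(\hat\lambda)\le\tfrac32e_n+\tfrac12A\rho .$$

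Thus $d_M(\hat\lambda)$ and $CV(\hat\lambda)$ are $O_P(e_n+\rho)$.

*Proof of Theorems 2 and 3.* Replace $h$ by the parameter $t=1/(m\rho)$, so that $r=\rho t^a$. By the choice of $\delta$, every compact set of $t>0$ is eventually allowed.

Uniformly in $K$ and on such compact sets, $d_M/\rho\to\Psi_0(K,t)$, where

$$\Psi_0=\kappa R(K)t\quad\text{in Theorem 2},\qquad\Psi_0=\kappa R(K)t+\beta(K)t^{-4/d}\quad\text{in Theorem 3}.$$

In Theorem 3 this holds because $\rho=n^{-4/(d+4)}$. In Theorem 2, a bandwidth $h_0$ attaining $e_n$ has $(nh_0^d)^{-1}+\omega(h_0)^2=o(\rho)$. Hence eventually $h\le h_0$, and $\omega(h)^2=o(\rho)$.

Define the lower semicontinuous function

$$\Psi(K,t)=\Psi_0(K,t)-2\Gamma(K)t^a\qquad\text{on }\mathcal F\times(0,\infty).$$

The family $\mathcal F$ contains a kernel with $[K]<L$, so $\inf\Psi<0$ in Theorem 2. In both theorems, the behavior as $t\to0$ and $t\to\infty$ now shows that the set $\mathcal M$ of minimizers of $\Psi$ is nonempty and compact.

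Next, for each compact $\mathcal C\subset\mathcal F\times(0,\infty)$,

$$CV(\hat\lambda)/\rho\le\min\Psi+o_P(1),\qquad\inf_{\mathcal C}CV/\rho\ge\min_{\mathcal C}\Psi-o_P(1).\tag{6.5}$$

For the first inequality, concavity of $\Gamma$ shows that $\min\Psi$ is approached with $K$ in the relative interior of $\mathcal F$. Apply (6.2) and Lemma 3(i) at such a point.

For the second, fix $(K,t)\in\mathcal C$, and let $h'$ correspond to a value slightly smaller than $t$. By (6.3), Lemma 3(ii) at bandwidth $h'$ covers a neighborhood of $(K,t)$. Finitely many such neighborhoods cover $\mathcal C$.

The selected value $\hat t$ is $O_P(1)$, because $d_M(\hat\lambda)=O_P(\rho)$. So is $1/\hat t$. In Theorem 3 this follows from $\hat h^4\le Cd_M(\hat\lambda)$. In Theorem 2 it follows from $\min\Psi<0$, the bound $CV\ge-2V_h(K)-o_P(\rho)$, and the second part of (6.4) with $\tau$ a small multiple of $\rho$.

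Therefore (6.5) shows that $CV(\hat\lambda)/\rho\to\min\Psi$, and that the distance from $(\hat K,\hat t)$ to $\mathcal M$ tends to zero.

In Theorem 2, minimizing in $t$ gives $\kappa R(K)t=2a\Gamma(K)t^a$, and hence $\Psi=(1-1/a)\Psi_0$. So $\Psi_0$ is constant on $\mathcal M$, with value

$$\Theta=\max_{K\in\mathcal F}\ \{2a\Gamma(K)\}^{1/(1-a)}\{\kappa R(K)\}^{-a/(1-a)}.\tag{6.6}$$

This proves both limits. If $\Gamma$ is constant, the maximum is attained only at the minimizer of the strictly convex function $R$. Theorem 2 follows.

In Theorem 3, $\Gamma>0$ on $\mathcal M$. This is clear when $\Gamma$ is constant. In the integer case it holds for large $L$, since the lower bound on $\Gamma$ then makes $\min\Psi<0$. Hence $\partial\Psi_0/\partial t=2a\Gamma t^{a-1}>0$ on $\mathcal M$, and compactness gives

$$\min_{\mathcal M}\Psi_0>\min\Psi_0\ge\limsup e_n/\rho .$$

This proves Theorem 3.

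*The lower bound in Theorem 1.* It suffices to consider subsequences along which $e_n/\rho$ has a limit in $[0,\infty]$. If the limit is positive, use $d_M(\hat\lambda)\ge e_n$. If it is zero, the proof of Theorem 2 applies along the subsequence.

*Proof of the corollaries.* By Lemma 2, $e_n\ge cn^{-4/(d+4)}$, and this is the exact order for smooth $f$. Also $\alpha/(d-\alpha)>4/(d+4)$ exactly when $\alpha>\alpha^*$.

Any family of smoothness greater than $\alpha^*$ is a closed subset of some $\mathcal K(\alpha',L')$ with $\alpha^*<\alpha'<d/2$. The two limits of Theorem 1 therefore hold for it. With Theorems 2 and 3, this gives Corollary 1 and the first part of Corollary 2.

For the second part, let $\alpha_1\le\alpha_2$ and $\alpha_1<\alpha^*$. If $\alpha_1<\alpha_2$, both the score and the error of the second family are of smaller order than those of the first. The first has a negative score, so it is selected. If $\alpha_1=\alpha_2$, the two scores are asymptotically the same negative multiple of the two errors. ∎

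## 7. Proof of Lemma 1

Use continuous, compactly supported orthogonal wavelets with vanishing moments through degree $\lceil\alpha\rceil$ (Daubechies 1992), normalized to have supremum norm one. Each $g\in\mathcal H$ has a uniformly convergent expansion

$$g=\sum_{j\ge0}\sum_ic_{ji}\psi_{ji},\qquad|c_{ji}|\le C2^{-j\alpha},$$

where level 0 includes the scaling functions. Level $j$ involves $O(2^{jd})$ fixed functions, supported in cubes of side $C2^{-j}$ with bounded overlap.

Fix levels $j_1,\dots,j_q$ and put $M=2^{(j_1+\dots+j_q)d}$. There are $O(M)$ tuples of wavelets at these levels. By boundedness of $f$ and degeneracy, each tuple satisfies

$$E|U|\le C/M,\qquad EU^2\le Cn^{-q-1}h^{-qd}/M=C/(Mnm^q).\tag{7.1}$$

These levels therefore contribute at most

$$CM^{-a}\min\{1,(M/(nm^q))^{1/2}\}$$

to the expected supremum. Since $0<a<1/2$, the sum over all levels is at most $C(nm^q)^{-a}(\log n)^{q-1}$. This gives the first two bounds.

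For $\mathcal H_\zeta$, the levels with $M\le C\zeta^dN$ contribute at most $C\zeta^{d/2-\alpha}r$. At finer levels, a coefficient vanishes unless its supporting cube lies in the exceptional set. So at most $C\zeta M$ coefficients of a level are nonzero. By the Cauchy-Schwarz inequality and (7.1), such a level contributes at most $CM^{-a}\min\{1,(\zeta M/N)^{1/2}\}$. These terms sum to at most $C\zeta^ar$. ∎

## 8. Proof of Lemma 2

*Deterministic terms.* The integrated variance is

$$n^{-1}\int\big[(K_h)^2*f-(K_h*f)^2\big]w .$$

It has the form stated in (6.1) by continuity of translation in $L^1$. Since $K$ is even, $b_\lambda=\int K(z)D_{hz}\,dz$, so $\int b_\lambda^2w\le\omega(h)^2$.

Under (B), Taylor's theorem gives $|D_y|\le C|y|^2$ on $S$ for small $y$. It also gives the expansion of the squared bias, with

$$\beta(K)=\tfrac14\int[\operatorname{tr}(\Sigma_K\nabla^2f)]^2w,$$

where $\Sigma_K$ is the covariance matrix of $K$. This proves (6.1).

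Under (A), let a tilde denote the Fourier transform. The set of $z\in B$ with $1-\cos(t\cdot z)\le\varepsilon^2\min(1,|t|^2)$ has measure at most $C\varepsilon$, for $t\ne0$. As the kernels are uniformly bounded, $1-\tilde K(t)\ge c\min(1,|t|^2)$. Plancherel's identity now gives

$$\int b_\lambda^2\ge c\int\min(1,|ht|^4)|\tilde f(t)|^2dt\ge c[h^4+\omega(2h)^2].$$

For smooth $f$, dominated convergence gives the expansion with the same $\beta$.

*Reduction.* Put $W=(P_n-P)(wb_\lambda)$. Hoeffding's decomposition gives

$$n^{-1}\sum_jw(X_j)[\hat f_{\lambda,j}(X_j)-f(X_j)]=\int(\hat f_\lambda-f)fw+V_h(K)+W.\tag{8.1}$$

For $LS$ it follows that $CV=d_I-2V_h(K)-2W$.

There are only $O(\log n)$ blocks. It therefore suffices to bound the expected supremum of each error term on a block by $Cn^{-c}(1/m+\omega(h')^2)$. For $CV$, an additional $Cn^{-c}\rho$ is allowed. Use (6.3), and write $h$ for $h'$ from now on. The estimator then has the fixed bandwidth $h$ and a kernel $g\in C\mathcal H$.

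*Linear terms.* Put $Z=g_h*(P_n-P)$. Then

$$W=\int g(z)\,(P_n-P)(wD_{hz})\,dz,$$

$$\int Zb_\lambda w=\iint g(z)g(z')\,(P_n-P)\big[(wD_{hz'})(\cdot+hz)\big]\,dz\,dz'.$$

Bound $g$ by $C1_B$ and take absolute values inside the integrals. Both expected suprema are at most $Cn^{-1/2}\omega(h)\le Ch^{d/2}(1/m+\omega(h)^2)$, as required.

*The quadratic term.* Let $I(g)=\int Z^2w$. Take a smooth probability density $\phi$ supported in $B$, put $\eta=h^{1/8}$, and write $g=g_1+g_2$ with $g_1=g*\phi_\eta$.

Evaluate the bilinear form of $I$ at two functions bounded by one and supported in $3B$. The result is $n^{-2}\sum_{i,j}$ of the centered version of a function bounded by $Ch^{-d}1\{|X_i-X_j|\le6h\}$. Its variance is at most

$$C(n^{-2}h^{-d}+n^{-3}h^{-2d})\le Ch^d/m^2 .$$

Since $g_1=\int g(z)\phi_\eta(\cdot-z)dz$, it follows that

$$E\sup_g|I(g_1)-EI(g_1)|\le C\eta^{-2d}h^{d/2}/m=Ch^{d/4}/m,\qquad EI(g_1)\le C/m .$$

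For $g_2$, let $\chi_n(t)=n^{1/2}(P_n-P)e^{it\cdot x}$, whose moments of each order are bounded uniformly in $n$ and $t$. Put $\alpha_0=\min(\alpha,1)$. The Hölder condition and compact support give

$$|\tilde g|\le C,\qquad\int|\tilde g(t)|^2(1+|t|)^{\alpha_0}dt\le C .$$

Also $|1-\tilde\phi(\eta t)|^2\le C|\eta t|^{\alpha_0/4}$. By Plancherel's identity, and Hölder's inequality with exponent $p=4(d+1)/\alpha_0$,

$$I(g_2)\le\frac{C\eta^{\alpha_0/4}}m\int|\tilde g(t)|^2|t|^{\alpha_0/4}|\chi_n(t/h)|^2dt\le\frac{C\eta^{\alpha_0/4}}m\Big(\int\frac{|\chi_n(t/h)|^{2p}}{(1+|t|)^{d+1}}dt\Big)^{1/p}.$$

Thus $E\sup_gI(g_2)\le Ch^c/m$. The Cauchy-Schwarz inequality gives $E\sup_g|I(g)-EI(g)|\le Ch^c/m$. This proves (6.2) for $d_I$ and for $LS$.

*The Kullback-Leibler criterion.* For $X_j\in S$ let $\Delta_j=\hat f_{\lambda,j}(X_j)/f(X_j)-1$, and let $\Delta_j=0$ otherwise.

First, $\sup_{j,\lambda}|\Delta_j|\to0$. To see this, fix $\varepsilon>0$, and for each block cover a small neighborhood of $S$ by a grid of cubes $Q$ of side $\varepsilon h$. There are polynomially many cubes, each with probability at least $cn^{\delta-1}$. Bernstein's inequality gives $P_n(Q)/P(Q)\to1$ uniformly. The kernels are equicontinuous and $\varepsilon$ is arbitrary, so $\hat f_\lambda\to f$ uniformly in $\lambda$ and on $S$. Omitting one observation changes the estimator by $O(1/m)$.

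Let $v=w/f$ on $S$ and $v=0$ elsewhere. Expanding the logarithm and using (8.1) gives

$$CV=(1+o_P(1))\,n^{-1}\sum_jv(X_j)[Z_j+b_\lambda(X_j)]^2-2V_h(g)-2W,$$

where $Z_j=\hat f_{\lambda,j}(X_j)-(g_h*f)(X_j)$. Expand the square and compare its three terms with those of $d_I$. The bounds below are for expected suprema on a block.

The term $P_n(vb_\lambda^2)$ differs from $\int b_\lambda^2w$ by at most $Cn^{-1/2}\omega(h)$, by the argument for the linear terms.

The term $n^{-1}\sum_j(vb_\lambda)(X_j)Z_j$ equals $\int Zb_\lambda w$ plus the degenerate $U$-statistic of $(vb_\lambda)(x)g_h(x-y)$. Insert $b_\lambda=\int g(z)D_{hz}dz$ and apply Lemma 1 for each $z$. This bounds the difference by $Ch^2r$.

Finally, write $n^{-1}\sum_jv(X_j)Z_j^2$ as a sum over $j$ and $i,i'\ne j$.

- The part with $i\ne i'$ differs from the off-diagonal part of $I(g)$ by $O(1/n)$ plus a bounded multiple of the degenerate $U$-statistic of $v(x)g_h(x-y_1)g_h(x-y_2)$. Lemma 1 bounds the latter by $Crm^{-a}\log n$.
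- In the part with $i=i'$, and in the diagonal part of $I(g)$, dropping the centering of $g_h$ costs $O(1/n)$. Up to $O(1/n)$, the remaining difference is $1/m$ times the sum of two terms: the degenerate $U$-statistic of $v(x)(g^2)_h(x-y)$, and $(P_n-P)[v\cdot((g^2)_h*f)]$. Since $g^2\in C\mathcal H$, it is at most $C(r+n^{-1/2})/m$.

All these bounds are of the required size, because $r\le\rho+1/m$, $r\le n^{-a}$, $m\ge n^\delta$ and $h^d\le n^{-\delta}$. ∎

## 9. Proof of Lemma 3

### 9.1 The process of pair differences

Put $s=N^{1/d}$, so that $s\to\infty$ and $r=s^{-\alpha}$. Throughout this section $g$ and $G$ are related by

$$G(y)=s^\alpha g(y/s),$$

so that $[G]=[g]$. Let $\Xi_n$ place mass $\frac12[w(X_i)+w(X_j)]$ at $n^{2/d}(X_j-X_i)$, for each $i\ne j$. This measure is symmetric about the origin.

Let $\Xi$ place independent masses at the points of a Poisson process of intensity $\int f^2$. Each mass is distributed as $w(X)$, where $X$ has density $f^2/\int f^2$. Put $\mu=\int f^2w>0$, and for a measure $\xi$ write

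$$\bar\xi(G)=\int G\,d\xi-\mu\int G .$$

A *$T$-cube* is a set $Q=T(z+[0,1]^d)$ with $z\in\mathbb Z^d$. Write $\Xi_n^Q$ for the restriction of $\Xi_n$ to $Q$, translated to $[0,T]^d$.

**Lemma 4:** *(a) For fixed $A$, uniformly over $G$ vanishing off $2sB$ with $|G|\le A$,*

$$V_h(g)/r=s^{-d}\,\bar\Xi_n(G)+o_P(1).$$

*(b) Fix $T$. Let $\Phi$ be a weakly continuous function of finite measures on $[0,T]^d$, with $|\Phi(\xi)|\le C(1+\xi([0,T]^d))$. For any nonrandom collections $\mathcal Q_n$ of $T$-cubes meeting $2sB$,*

$$s^{-d}\sum_{Q\in\mathcal Q_n}[\Phi(\Xi_n^Q)-E\Phi(\Xi)]\to0 .$$

*Proof.* The uncentered part of $V_h(g)$ is $\frac n{n-1}rs^{-d}\int G\,d\Xi_n$, and the mean measure of $\Xi_n$ has bounded density. The centering terms have the form $-\int g(z)\mu_n(z)dz$. Here $\mu_n(z)$ is the sum of two averages of bounded independent variables, minus their common mean

$$\int\tfrac12[w(x)+w(x-hz)]f(x)f(x-hz)\,dx .$$

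Hence $\sup_{|z|\le2}E|\mu_n(z)-\mu|\to0$. Since $|g|\le Ar$, (a) follows.

For (b), take any sequences of cubes $Q,Q'\in\mathcal Q_n$ with $Q'\ne\pm Q$. Consider the factorial moment measures of the points in $Q\cup Q'$, marked by their masses. Almost surely, the pairs $(i,j)$ and $(j,i)$ do not both contribute. Index pairs forming a connected graph on $l$ vertices contribute $O(n^ln^{-2(l-1)})$, as is seen by integrating along a spanning tree. So all moments are bounded, and only disjoint pairs survive in the limit.

Disjoint pairs are independent. Their marked intensity converges to that of $\Xi$ by continuity of translation, since $|X_i-X_j|=O(h)$. By the method of moments, $(\Xi_n^Q,\Xi_n^{Q'})$ converges to two independent copies of $\Xi$ on $[0,T]^d$. Thus the means of the summands in (b), and their covariances for $Q'\ne\pm Q$, tend to zero uniformly. Chebyshev's inequality finishes the proof. ∎

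### 9.2 Definition of $\Gamma$

In this subsection $F$ ranges over functions in $C^k(\mathbb R^d)$ vanishing off $[0,T]^d$. The variables $T^{-d}\bar\Xi(\psi_{ji}(\cdot/T))$ satisfy (7.1) with $T^d$ in place of $nm^q$. So the proof of Lemma 1 gives

$$E\sup_{[F]\le1}\bar\Xi(F)\le CT^d,\qquad T\ge1.\tag{9.1}$$

*If $\alpha$ is not an integer*, put

$$\Phi_{T,A}(\xi)=\max\{\bar\xi(F):[F]\le1,\ \|F\|_{C^k}\le A\},$$

$$\gamma=\sup_A\limsup_{T\to\infty}T^{-d}E\Phi_{T,A}(\Xi),\qquad\Gamma\equiv L|B|\gamma .$$

By (9.1), $\gamma<\infty$. To see that $\gamma>0$, place a small fixed smooth bump in each unit cube, with the sign that makes its contribution positive.

*If $\alpha$ is an integer*, let $\nabla^\alpha F$ be the array of derivatives of order $\alpha$. There is a norm on such arrays for which $[F]=\operatorname{ess\,sup}\|\nabla^\alpha F\|$. For an array $p$ with $\|p\|\le\ell$, put

$$\Phi_{T,p,\ell}(\xi)=\max\{\bar\xi(F):[F]<\infty,\ \|p+\nabla^\alpha F\|\le\ell\text{ a.e.}\}.$$

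Admissible functions on nonoverlapping cubes can be added. Hence, as $T$ runs through the powers of two, $T^{-d}E\Phi_{T,p,\ell}(\Xi)$ increases to a limit $\sigma(p,\ell)$. The limit is finite by (9.1). Moreover,

$$T^{-d}\Phi_{T,p,\ell}(\Xi)\to\sigma(p,\ell)\quad\text{in }L^1.\tag{9.2}$$

Indeed, the left side dominates an average of independent copies of the same quantity for a fixed smaller cube. That average obeys the law of large numbers, and the expected excess over it is small when the fixed cube is large.

The constraint defines a convex cone in $(F,p,\ell)$. So $\sigma$ is nonnegative, concave and positively homogeneous, and is continuous where $\|p\|<\ell$. A single bump shows that $\sigma(0,1)>0$. The triangle inequality gives

$$\sigma(p,\ell)\le\sigma(p',\ell+\|p-p'\|).\tag{9.3}$$

Define

$$\Gamma(K)=\lim_{\ell\downarrow L}\int_B\sigma(\nabla^\alpha K(z),\ell)\,dz .$$

This function is concave. By (9.3) it lies between $|B|\sigma(0,1)(L-[K])$ and $2L|B|\sigma(0,1)$.

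In both cases, upper semicontinuity of $\Gamma$ follows once (i) and (ii) are proved. All the maxima above are over bounded equicontinuous sets, so Lemma 4(b) applies to them.

### 9.3 Proof of (i)

Fix $K_0\in\mathcal K$ with $[K_0]<L$ and $K_0>0$ in the interior of $B$. Such a kernel is obtained by mixing. Choose $\ell>L$ with $(1-\varepsilon)\ell+\varepsilon[K_0]<L$.

Shrinking and mollifying $K$ gives a smooth even density $K_1$ supported in $B$, with $[K_1]<\ell$ and $\|K_1-K\|_\infty\le\varepsilon$. In the integer case one can also arrange that $\int_B\sigma(\nabla^\alpha K_1,\ell)>\Gamma(K)-\varepsilon$, because the derivatives converge in $L^1$.

It suffices to construct an even $g$, vanishing off $(1-\varepsilon)B$, such that

$$\|g\|_\infty=O(r),\qquad[K_1+g]\le\ell+o(1),\qquad V_h(g)/r\ge\Gamma(K)-C\varepsilon-o_P(1).\tag{9.4}$$

For then let $K'$ be $(1-\varepsilon)(K_1+g)+\varepsilon K_0$ divided by its integral, which is $1+O(r)$. For large $n$, $K'$ belongs to $\mathcal K$ and lies within $C\varepsilon$ of $K$. Also $V_h(K_0)$ and $V_h(K_1)$ are $O_P(N^{-1/2})=o_P(r)$. As $\varepsilon$ is arbitrary, (i) follows.

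The function $G$ will be constructed on the half ball $(1-\varepsilon)sB\cap\{y_1\ge0\}$ and extended evenly. By symmetry of $\Xi_n$, the two halves contribute equally.

*Noninteger $\alpha$.* Choose $A$, put $T_0=(2A)^{1/\theta}$, and choose $T$, in such a way that

$$(T+T_0)^{-d}E\Phi_{T,A}(\Xi)\ge\gamma-\varepsilon .$$

In each $(T+T_0)$-cube contained in the half ball, take the concentric cube of side $T$. On it, let $G$ be $\ell$ times a maximizer in $\Phi_{T,A}$ for $\Xi_n$. Put $G=0$ elsewhere.

Distinct pieces are at least $T_0$ apart, so $[g]\le\ell$. At distances at most $s^{-1/2}$, the Hölder quotients of $K_1$ are $o(1)$, since $\theta<1$. At larger distances, those of $g$ are $O(s^{-\theta/2})$. Thus $[K_1+g]\le\ell+o(1)$. Lemma 4 gives the last part of (9.4).

*Integer $\alpha$.* By continuity of $\sigma$, there are $\ell'<\ell$ and a step function $p(z)$ on a fixed grid such that, on $B$,

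$$\|p\|<\ell',\qquad\|p-\nabla^\alpha K_1\|\le\ell-\ell',\qquad\int_B\sigma(p,\ell')>\Gamma(K)-\varepsilon .$$

Choose $T$ so that $T^{-d}E\Phi_{T,p,\ell'}(\Xi)\ge\sigma(p,\ell')-\varepsilon$ for each of the finitely many values of $p$. On every $T$-cube in the half ball where $p(\cdot/s)$ is constant, let $G$ be the corresponding maximizer for $\Xi_n$. Put $G=0$ on the rest of the half ball, which has volume $o(s^d)$. Then $[K_1+g]\le\ell$, and Lemma 4 again gives (9.4).

### 9.4 Proof of (ii) for noninteger $\alpha$

By homogeneity, it suffices to show that $V_h(g)/r\le|B|\gamma+o_P(1)$ uniformly over $g$ vanishing off $B$ with $[g]\le1$.

Let $\phi$ be smooth and supported in $B$, with integral one and vanishing moments of orders $1,\dots,k$. Fix an integer $J$ and split $G$ as

$$G=G_1+G_2,\qquad G_1=J^{-1}\sum_{j=1}^JG*\phi_{2^j}.$$

Constants $C$ below do not depend on $J$.

Choose $\alpha'$ with $\alpha<\alpha'<\min(k+1,d/2)$. Then $[G*\phi_\tau]_{\alpha'}\le C\tau^{\alpha-\alpha'}$. By Lemma 1 with exponent $\alpha'$, the contribution of $G_1$ to $V_h/r$ has expected supremum at most

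$$CJ^{-1}\sum_j2^{-j(\alpha'-\alpha)}\le C/J .$$

By Taylor's theorem, $\|G_2\|_{C^k}\le A$ for some $A=A(J)$. Consider a Hölder quotient of $G-G*\phi_\tau$ at distance $x$. If $\tau\ge x$, it is at most $1+C(x/\tau)^{1-\theta}$, because the derivatives of order $k+1$ of $G*\phi_\tau$ are $O(\tau^{\theta-1})$. If $\tau<x$, it is at most $C(\tau/x)^\theta$. Averaging over $\tau=2,\dots,2^J$ gives

$$[G_2]\le1+C/J .$$

Take a smooth $\chi$ supported in $[0,1]^d$, with $0\le\chi\le1$ and $\int\chi\ge1-1/(JA)$. Let $\chi_Q$ be its copy on the $T$-cube $Q$. For $T$ large, Leibniz's rule and the definition of $\gamma$ give

$$[\chi_QG_2]\le1+C/J,\qquad\|\chi_QG_2\|_{C^k}\le2A,\qquad T^{-d}E\Phi_{T,2A}(\Xi)\le\gamma+1/J .$$

Therefore

$$\bar\Xi_n(G_2)\le(1+C/J)\sum_Q\Phi_{T,2A}(\Xi_n^Q)+A\sum_Q\int_Q(1-\chi_Q)(d\Xi_n+\mu\,dy),$$

where the sums are over the $T$-cubes meeting $(s+2^J)B$. The last term has expectation at most $Cs^d/J$.

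By Lemma 4, $\sup_gV_h(g)/r$ is at most $|B|\gamma+o_P(1)$ plus a nonnegative variable of expectation at most $C/J$. Since $J$ is arbitrary, the assertion follows.

### 9.5 Proof of (ii) for integer $\alpha$

Choose $\eta_0>0$ so that $\ell=L+4\eta_0$ satisfies $\int_B\sigma(\nabla^\alpha K,\ell)<\Gamma(K)+\varepsilon/2$. Let $[g]\le L+\eta_0$, and let $p_Q$ be the mean of $\nabla^\alpha G$ over a $T$-cube $Q$.

There is $\eta\in(0,\eta_0]$ such that $\|g-K\|_\infty\le\eta$ and $T/s\le\eta$ imply

$$(T/s)^d\sum_{Q\subset sB}\sigma(p_Q,\ell)\le\Gamma(K)+\varepsilon/2.\tag{9.5}$$

Indeed, as $g\to K$ and $T/s\to0$, the cube averages of $\nabla^\alpha g$ converge weakly to $\nabla^\alpha K$. On fields $p$ bounded by $L+\eta_0$, the functional $\int_B\sigma(p,\ell)$ is concave and $L^2$-continuous. Hence it is weakly upper semicontinuous.

*Good cubes.* Fix a small $\zeta>0$. Take a smooth $\chi$ supported in $[0,1]^d$, with $0\le\chi\le1$ and $\chi=1$ on $[\zeta,1-\zeta]^d$. Call $Q$ *good* if there is a polynomial $\pi_Q$ with $\nabla^\alpha\pi_Q=p_Q$ such that $F_Q=\chi_Q(G-\pi_Q)$ satisfies

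$$\|p_Q+\nabla^\alpha F_Q\|\le L+2\eta_0\quad\text{a.e.}$$

There is an integer $q$, independent of $G$ and $T$, with the following property. If the means of $\nabla^\alpha G$ over the $2^{qd}$ dyadic subcubes of $Q$ have mean square distance at most $1/q$ from $p_Q$, then $Q$ is good.

To prove this, suppose there are counterexamples with $q\to\infty$, and rescale them to the unit cube. Choose $\pi_Q$ so that $G-\pi_Q$ and its derivatives through order $k$ vanish at the center. Then $\nabla^\alpha(G-\pi_Q)$ is bounded and tends weakly to zero. By the Arzelà-Ascoli theorem, $G-\pi_Q\to0$ in $C^k$ on the cube. Leibniz's rule gives, uniformly on the cube,

$$p_Q+\nabla^\alpha F_Q=\chi\nabla^\alpha G+(1-\chi)p_Q+o(1).$$

The right side has norm at most $L+\eta_0+o(1)$, a contradiction.

*Choice of scale.* Consider the sides $T=2^{qj}$ with $J<j\le2J$. The differences between successive cube averages of $\nabla^\alpha G$ are orthogonal in $L^2$, componentwise. Their squared norms sum to at most $Cs^d$. So at one of these sides, which may depend on $G$, the cubes that are not good have total volume at most $Cqs^d/J$.

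Take $J$ so large that this is at most $\zeta s^d$, and that all the sides exceed $\zeta^{-2}$. At the selected side write

$$G=G_1+G_2,\qquad G_2=\sum_{Q\subset sB,\ Q\text{ good}}F_Q .$$

*The remainder $G_1$.* One has $[G_1]\le3\ell$. On the part of each good cube $Q\subset sB$ where $\chi_Q=1$, the function $G_1$ equals $\pi_Q$. Hence, for large $n$, $G_1$ is a polynomial of degree at most $\alpha$ on the ball of radius $1/\zeta$ about every point outside a set of volume $C\zeta s^d$. The corresponding $g_1$ thus lies in $3\ell\,\mathcal H_{C\zeta}$. By Lemma 1, its contribution to $V_h/r$ has expected supremum at most $C\zeta^c$, with $C$ independent of $\zeta$.

*The main term $G_2$.* Let $\mathcal N$ be a finite $\eta_0$-net in the ball $\|p\|\le L+\eta_0$, and put

$$\Phi_T^*=\max_{p\in\mathcal N}\big|\Phi_{T,p,L+3\eta_0}-T^d\sigma(p,L+3\eta_0)\big|.$$

For a good cube, replace $p_Q$ by a nearest point of $\mathcal N$ and use (9.3). This gives

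$$\bar\Xi_n(F_Q)\le T^d\sigma(p_Q,\ell)+\Phi_T^*(\Xi_n^Q).$$

The right side is nonnegative, so it may be summed over all $Q\subset sB$.

By (9.2), $J$ may also be taken so large that $T^{-d}E\Phi_T^*(\Xi)\le\zeta$ at each of the $J$ sides. Apply Lemma 4(b) at each of these finitely many sides. Lemma 4(a) applies too, since $G_2$ is bounded by a constant independent of $n$ and $G$. Together with (9.5), these results bound the contribution of $G_2$ to $V_h/r$, uniformly in $g$, by

$$\Gamma(K)+\varepsilon/2+|B|\zeta+o_P(1).$$

For small $\zeta$, the probability that (ii) fails is therefore at most $C\zeta^c/\varepsilon+o(1)$. The number $\eta$ does not depend on $\zeta$, so letting $\zeta\to0$ proves (ii). Lemma 3 is established. ∎
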